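# Two Extra Variables Make Smooth, Coercive, Strictly Invex Set-Valued Functions Preinvex

Claude

*Autonomous unpublished manuscript*

In this paper, a single piecewise affine map $P:\mathbb R^2\to\mathbb R^n$ is constructed such that $F(x+P(s))$ is cone preinvex in $(x,s)$ for every coercive, strictly invex set-valued function $F$ with compact convex values and a continuously differentiable support function. No single change of variables in $\mathbb R^{n+1}$ achieves this. If $F$ is coercive and analytic and its Lagrangians have bounded sets of minimizers, then $F(x+P(s))$ is preinvex if and only if $F$ is invex. For continuous $F$, preinvexity after this substitution and the addition of a vanishing term is shown to be equivalent to the absence of duality gaps and spurious valleys in the associated goal problems. The continuous vector problems that are preinvex fractional programs, up to an arbitrarily small error, are also characterized.

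## 1. INTRODUCTION AND PRELIMINARIES

Set-valued functions enter optimization through uncertain data, parametric constraints, and the duals of vector problems. Corley [6] and Lin [14] developed multiplier rules and duality for them under convexity. Bhatia and Mehra [3] replaced convexity by preinvexity, and gave a theorem of the alternative and a Lagrangian dual for fractional programs. Their example of a nonconvex preinvex function is convex on each of two half-lines, and so it says little about the size of the new class.

Preinvexity grew out of invexity, which is due to Hanson [11] and Craven [7]. A differentiable scalar function is invex exactly when its stationary points are global minimizers [2, 8]. Martínez-Legaz [16] gave the corresponding result for finite families, and Sach and Craven [19] studied invex set-valued functions. Preinvexity [2, 23, 24] asks for the convexity inequality along straight segments. It implies invexity for differentiable functions, but unlike invexity it depends on the coordinates.

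Two ways back from invexity to preinvexity have been studied. One imposes identities on the kernel, such as Condition C of Mohan and Neogy [17]; see Zălinescu [26] for a critique. The other looks for coordinates in which the problem is convex [7]. Curved arcs [1, 18] and convexlikeness [10, 12] have been treated as wider classes.

In the present paper we show that the straightness of the segments is a much weaker restriction than it appears. We add two dummy variables $s=(s_1,s_2)$ and apply one shear,
$$\pi(x,s)=x+P(s),$$
where $P$ depends only on the underlying space. As $\pi$ is open and onto, this changes neither the values of a problem, nor its dual function, nor which solutions are local or global. With the terms defined below, the results are as follows.

- If $F$ is smooth, coercive, and strictly invex on an open subset of $\mathbb R^n$, then $F\circ\pi$ is preinvex (Theorem 3.2). An analytic substitution with $n+2$ extra variables does the same.
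- If $F$ is smooth, coercive, and analytic on $\mathbb R^n$, and its Lagrangians have bounded sets of minimizers, then $F\circ\pi$ is preinvex if and only if $F$ is invex (Theorem 3.3).
- No homeomorphism of $\mathbb R^{n+1}$ serves for all the functions of Theorem 3.2, so two is the least number of extra variables (Theorem 3.4). Some of these functions cannot be made convex by any surjective substitution, in any dimension (Example 3.2).
- For continuous $F$ on an open subset of a separable Banach space, $F\circ\pi$ plus a vanishing term is preinvex if and only if the goal problems of $F$ have neither duality gaps nor spurious valleys (Theorem 4.1). For single-valued problems, passing to ratios removes the condition on gaps, at the cost of an arbitrarily small error (Theorem 4.2).

Some ingredients have precedents. Placing a dense list of patterns in distant regions goes back to Birkhoff [4]. Here the patterns must also be visible along straight lines from every point, including the points of other patterns. Connectedness of sublevel sets of scalar invex functions that increase at infinity was proved by Thoma, Shen, and He [21]. Criscitiello, Rebjock, and Boumal [9] deduced uniqueness of a minimizer from contractibility for Polyak–Łojasiewicz functions. Convexifying an efficient frontier by a steep rescaling is an idea of Li [13].

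Let $X$ be a separable Banach space and let $E\subset X$ be nonempty and open. Let $\Omega\subset\mathbb R^p$ be a closed pointed convex cone, fix $e\in\operatorname{int}\Omega$, and put
$$K=\{\xi\in\Omega^*\mid\langle\xi,e\rangle=1\},$$
where $\Omega^*$ is the cone of functionals nonnegative on $\Omega$. The set $K$ is compact. For $\Omega=\mathbb R^p_+$ we take $e=(1,\dots,1)$.

For a nonempty compact convex set $A\subset\mathbb R^p$, write $h_A(\xi)=\min_{y\in A}\langle\xi,y\rangle$. By separation, two such sets satisfy $A\subset B+\Omega$ if and only if $h_B\le h_A$ on $K$.

All set-valued functions $F$ in this paper have nonempty compact convex values in $\mathbb R^p$, and we write $h(x,\xi)=h_{F(x)}(\xi)$. An *arc* is a continuous map of a compact interval.

DEFINITION 1.1 [3]. A function $F$ on a subset $D$ of a vector space is *$\Omega$-preinvex* if for all $z_1,z_2\in D$ there is $\eta=\eta(z_1,z_2)$ such that, for $0\le t\le1$, we have $z_2+t\eta\in D$ and
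$$tF(z_1)+(1-t)F(z_2)\subset F(z_2+t\eta)+\Omega .$$
The set $D$ is then called *invex*.

The inclusion is equivalent to
$$h(z_2+t\eta,\xi)\le t\,h(z_1,\xi)+(1-t)\,h(z_2,\xi)\qquad(\xi\in K).\tag{1.1}$$

The *Lagrangians* of $F$ are the functions
$$L_\mu(x)=\int_K h(x,\xi)\,d\mu(\xi),$$
where $\mu$ is a probability measure on $K$. For a single-valued function $f$ they are the weighted sums $\langle\xi,f\rangle$, $\xi\in K$. Constraints are included by taking products of functions and of cones.

DEFINITION 1.2. Let $X=\mathbb R^n$. The function $F$ is *smooth* if $h$ and its gradient $\nabla h$ in $x$ exist and are continuous on $E\times K$. It is *coercive* if $\{x\in E\mid\max_K h(x,\cdot)\le r\}$ is compact for every $r$. A smooth $F$ is *invex* if for all $a,b\in E$ there is $u\in\mathbb R^n$ with
$$\langle\nabla h(a,\xi),u\rangle\le h(b,\xi)-h(a,\xi)\qquad(\xi\in K).\tag{1.2}$$
It is *strictly invex* if $u$ can be chosen so that (1.2) is strict for all $\xi$ whenever $a\ne b$.

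The following lemma is standard.

LEMMA 1.1. *Let $J$ be compact and nonempty, and let $(v_j,c_j)\in\mathbb R^n\times\mathbb R$ depend continuously on $j\in J$. Then either some $u$ satisfies $\langle v_j,u\rangle<c_j$ for all $j$, or some finite convex combination satisfies $\sum\lambda_jv_j=0$ and $\sum\lambda_jc_j\le0$.*

*Proof.* If the second statement fails, the compact convex hull of the points $(v_j,c_j)$ is strictly separated from the ray $\{0\}\times(-\infty,0]$. This gives $u$ and $\theta\ge0$ with $\theta c_j-\langle v_j,u\rangle>0$ for all $j$. By compactness we may take $\theta>0$, and then divide by it. ∎

Integrating (1.2) and using Lemma 1.1, we see that a smooth $F$ is strictly invex if and only if every stationary point of a Lagrangian is its only global minimizer. It suffices to test finitely supported measures.

We also use Danskin's formula. If a compact family of functions and their gradients are jointly continuous, then the directional derivative of their maximum is the largest directional derivative of the functions attaining that maximum. These functions are called *active*.

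## 2. STRAIGHTENING OF ARCS

In this section we construct $P$. "Piecewise affine" means affine on each polygon of a locally finite covering of the plane.

THEOREM 2.1. *There is a continuous piecewise affine map $P:\mathbb R^2\to X$ such that $\pi(x,s)=x+P(s)$ has the following properties. Let $z\in X\times\mathbb R^2$, let $\gamma:[0,1]\to X$ be an arc with $\gamma(0)=\pi(z)$, and let $\varepsilon>0$.*

(i) *If $\gamma$ is of class $C^1$, there is $\eta\in X\times\mathbb R^2$ with*
$$\|\pi(z+t\eta)-\gamma(t)\|\le\varepsilon\,t(1-t)\qquad(0\le t\le1).$$

(ii) *There are $\delta\in(0,1)$ and vectors $\eta=(v,\sigma)$, with first coordinate $\sigma_1$ of $\sigma$ arbitrarily large, such that $\pi(z+t\eta)=\pi(z)$ on $[0,\delta]$ and $\|\pi(z+t\eta)-\gamma(t)\|\le\varepsilon$ on $[0,1]$.*

*Proof.* Fix a countable dense subset of $X$ containing $0$. Let $\mathcal G$ consist of the polygonal maps $g:\mathbb R\to X$ that have compact support in $(0,2)$ and finitely many rational breakpoints, with values in that subset at the breakpoints. List $\mathcal G$ as $g_1,g_2,\dots$, each member occurring infinitely often.

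Call a closed convex polygonal set $D\subset\mathbb R^2$ a *cell* if its recession cone has an interior point with positive first coordinate.

*Step 1: inserting one pattern in a cell.* Let $D$ be a cell, and let $g\in\mathcal G$ vanish outside $[\delta,2]$, where $0<\delta<2$. Choose $q\in D$ and linearly independent interior points $u,w$ of the recession cone of $D$, both with positive first coordinate. For $R>0$, write
$$s=q+R(\alpha u+\beta w),\qquad \lambda=1+\frac{\beta-\alpha}{\delta},$$
and define
$$b(s)=\lambda\,g(\beta/\lambda)\quad\text{if }\lambda>0,\qquad b(s)=0\quad\text{if }\lambda\le0 .$$
The map $b$ is continuous. The pair $(\lambda,\beta)$ is a system of affine coordinates with origin $c=q+R\delta u$. The ray $\beta=\theta\lambda$, $\lambda\ge0$, starts at $c$ and has direction
$$d_\theta=(\theta-\delta)u+\theta w .$$
For $\delta\le\theta\le2$, the vector $d_\theta$ is interior to the recession cone of $D$ and has positive first coordinate. Thus $b$ vanishes outside a wedge contained in $D$, and this wedge misses any given disc when $R$ is large.

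Cut the plane along the rays from $c$ in the directions $-d_\delta$, $d_\delta$, $d_2$, and $d_\theta$ for the breakpoints $\theta$ of $g$. The resulting sectors are convex, and $b$ is affine on each of them. Each sector has an edge in a direction $d_\theta$ with $\delta\le\theta\le2$. Hence *its intersection with $D$ is again a cell*.

Put $\sigma=R(u+w)$. Moving by $t\sigma$ leaves $\lambda$ fixed and adds $t$ to $\beta$. So if $s\in D$ and $\lambda>0$, then $s+t\sigma\in D$ for $t\ge0$, and
$$b(s+t\sigma)=\lambda\,g\Big(\frac{t+\beta}{\lambda}\Big).\tag{2.1}$$
As $R\to\infty$, we have $(\lambda,\beta)\to(1,0)$ uniformly for $s$ in bounded sets.

*Step 2: the construction.* Start with $P_0=0$, $\mathcal D_0=\{\mathbb R^2\}$, and $r_0=0$. Suppose that $\mathcal D_{k-1}$ is a finite covering of the plane by cells with disjoint interiors, and that $P_{k-1}$ is continuous and affine on each cell. For every $D\in\mathcal D_{k-1}$, apply Step 1 to $g_k$, obtaining $b_D$ and $\sigma_D$. Take $R$ so large that:

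- $|\lambda-1|+|\beta|\le1/(2k)$ for $|s|\le k$;
- the first coordinate of $\sigma_D$ is at least $k$;
- the wedge misses the disc $|s|\le r_{k-1}$.

Put $P_k=P_{k-1}+\sum_Db_D$, and let $\mathcal D_k$ consist of the new cells. Since $b_D$ vanishes on the cells of $\mathcal D_{k-1}$ other than $D$, the map $P_k$ is affine on each new cell. Choose $r_k>r_{k-1}$ with $r_k\ge k+\max_D|\sigma_D|$. All later maps agree with $P_k$ on the disc $|s|\le r_k$, so $P=\lim P_k$ is continuous and piecewise affine.

Fix $z=(x,s)$ and $g\in\mathcal G$, and consider large $k$ with $g_k=g$. Choose $D\in\mathcal D_{k-1}$ containing $s$. The segment $s+[0,1]\sigma_D$ lies in $D$ and in the disc of radius $r_k$. On it $P=P_{k-1}+b_D$, and $P_{k-1}$ is affine.

The $X$-component of $\eta$ can give this affine part any prescribed slope. By (2.1), for each $v\in X$ there is therefore an $\eta$, with $\mathbb R^2$-component $\sigma_D$, such that
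$$\pi(z+t\eta)=\pi(z)+tv+\lambda_k\,g\Big(\frac{t+\beta_k}{\lambda_k}\Big)\qquad(0\le t\le1).\tag{2.2}$$
Here $\lambda_k\to1$ and $\beta_k\to0$ do not depend on $v$. We have used that $g(\beta_k/\lambda_k)=0$ for large $k$.

*Step 3: approximation.* For (ii), choose $g$ within $\varepsilon/2$ of $\gamma-\gamma(0)$ on $[0,1]$, and $\delta\in(0,1)$ with $g=0$ on $(-\infty,2\delta]$. Use (2.2) with $v=0$ and $k$ large.

For (i), put $\gamma_0(t)=\gamma(t)-\gamma(0)-t\gamma'(0)$, and extend it to a $C^1$ map on $\mathbb R$ vanishing outside $[0,3/2]$. Translate it slightly to the right, interpolate on a fine rational grid, and perturb the nonzero values. This gives $g\in\mathcal G$ with $\|g'-\gamma_0'\|\le\varepsilon/4$ away from the breakpoints. Since $\gamma_0'$ is uniformly continuous, for large $k$ the map
$$\Delta(t)=\lambda_k\,g\big((t+\beta_k)/\lambda_k\big)-\gamma_0(t)$$
has $\Delta(0)=0$ and Lipschitz constant at most $\varepsilon/2$ on $[0,1]$. Take $v=\gamma'(0)-\Delta(1)$ in (2.2). Then
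$$\pi(z+t\eta)-\gamma(t)=(1-t)\big(\Delta(t)-\Delta(0)\big)-t\big(\Delta(1)-\Delta(t)\big),\tag{2.3}$$
and the norm of this vector is at most $\varepsilon t(1-t)$. ∎

We fix this $\pi$ from now on. It is the first component of the homeomorphism $(x,s)\mapsto(x+P(s),s)$. The corners of $P$ can be avoided if more variables are allowed.

THEOREM 2.2. *There is a real analytic map $B:\mathbb R\to\mathbb R^n$ such that*
$$\tilde\pi(x,y,\tau,r)=x+\frac{y+B(\tau)}{r}\qquad(x,y\in\mathbb R^n,\ \tau\in\mathbb R,\ r>0)$$
*has property* (i) *of Theorem* 2.1, *with the segments lying in the half-space $r>0$.*

*Proof.* Let $g_1,g_2,\dots$ list a countable $C^1$-dense family of $C^\infty$ maps $\mathbb R\to\mathbb R^n$ with compact support in $(0,2)$, each occurring infinitely often. Put $T_0=1$, and choose $T_k>2T_{k-1}$ with $T_k\operatorname{supp}g_k\subset(2T_{k-1},2T_k)$. Define recursively
$$M_k=1+\sum_{j<k}\sup|B_j''|,\qquad H_k=kM_kT_k^2,\qquad B_k(\tau)=H_k\frac{\tau}{T_k}\,g_k\Big(\frac{\tau}{T_k}\Big).$$
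By Whitney's theorem [25], a $C^2$ function on $\mathbb R$ can be approximated uniformly, together with two derivatives, by analytic functions. So there is an analytic $B$ with $|B''-\sum_kB_k''|\le1$. Then $|(B-B_k)''|\le M_k$ on $(-\infty,2T_k]$.

Fix $z=(x,y,\tau,r)$, and for large $k$ put
$$\eta=\Big(v,\ \frac{H_k}{r}\big(y+B(\tau)\big)-T_kB'(\tau),\ T_k,\ H_k\Big).$$
Since $B_k$ vanishes near $\tau$, direct substitution gives
$$\tilde\pi(z+t\eta)=\tilde\pi(z)+tv+\frac{R_k(t)}{r+tH_k}+\frac{t+\tau/T_k}{t+r/H_k}\,g_k(t+\tau/T_k).$$
Here $R_k$ is the remainder after the linear Taylor polynomial of $t\mapsto(B-B_k)(\tau+tT_k)$ at $t=0$.

On $[0,1]$ we have $|R_k|\le H_kt^2/(2k)$ and $|R_k'|\le H_kt/k$. Hence the term containing $R_k$ has derivative at most $3/(2k)$ in norm. Along the indices with $g_k=g$, the last term tends to $g$ in $C^1[0,1]$, because $g$ vanishes near $0$. Choose $g$ close to $\gamma_0$ in $C^1$, and finish as in (2.3). ∎

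## 3. PREINVEX SET-VALUED FUNCTIONS

We adapt a term from [22].

DEFINITION 3.1. A continuous function $\phi:E\to\mathbb R$ has *no spurious valley* if its infimum over every connected component of every set $\{\phi<r\}$ equals $\inf_E\phi$.

LEMMA 3.1. *Let $\phi_t$, $\alpha\le t\le\beta$, be continuous functions on $E$ with no spurious valley, such that $\inf_E\phi_t<0$ and $|\phi_t-\phi_{t'}|\le C|t-t'|$. If $\phi_\alpha(a)<0$, there is an arc $\gamma:[\alpha,\beta]\to E$ with $\gamma(\alpha)=a$ and $\phi_t(\gamma(t))<0$ for all $t$. If all sets $\{\phi_t<r\}$ are connected, then $\gamma(\beta)$ may be any point $b$ with $\phi_\beta(b)<0$.*

*Proof.* The function $t\mapsto\inf_E\phi_t$ is upper semicontinuous. So there is $\varepsilon>0$ such that all these infima, and $\phi_\alpha(a)$, are less than $-2\varepsilon$. Take a partition $\alpha=t_0<\dots<t_N=\beta$ with $C(t_{j+1}-t_j)<\varepsilon$, and put $x_0=a$.

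Suppose $\phi_{t_j}(x_j)<-\varepsilon$. The component of $\{\phi_{t_j}<-\varepsilon\}$ containing $x_j$ is open, hence arcwise connected. It contains a point $x_{j+1}$ with $\phi_{t_j}(x_{j+1})<-2\varepsilon$. Travel from $x_j$ to $x_{j+1}$ inside this component during $[t_j,t_{j+1}]$. Then $\phi_t(\gamma(t))<0$ on this interval and $\phi_{t_{j+1}}(x_{j+1})<-\varepsilon$, so the construction continues.

For the last assertion, require also $\phi_\beta(b)<-2\varepsilon$. Then $\phi_{t_{N-1}}(b)<-\varepsilon$, and we may take $x_N=b$. ∎

We can now prove the main result.

THEOREM 3.2. *Let $E\subset\mathbb R^n$ be open and let $F$ be smooth on $E$. If $F$ is coercive and strictly invex, then $F\circ\pi$ is $\Omega$-preinvex on $\pi^{-1}(E)$. Conversely, if $F\circ\pi$ is $\Omega$-preinvex on $\pi^{-1}(E)$, then $F$ is invex. Both statements also hold for $\tilde\pi$.*

*Proof.* Let $F$ be coercive and strictly invex. Let $z_1,z_2\in\pi^{-1}(E)$, and put $a=\pi(z_2)$, $b=\pi(z_1)$. If $a=b$, take $\eta=0$. Otherwise define
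$$\phi_t(x)=\max_{\xi\in K}\big[h(x,\xi)-(1-t)h(a,\xi)-t\,h(b,\xi)\big].$$
These functions have compact sublevel sets, and they are Lipschitz in $t$ uniformly in $x$.

Let $x$ be a local minimizer of $\phi_t$. By Danskin's formula and Lemma 1.1, there is a measure $\mu$, carried by the active $\xi$, with $\nabla L_\mu(x)=0$. By strict invexity, $x$ is the only global minimizer of $L_\mu$. Now
$$\phi_t\ge L_\mu-(1-t)L_\mu(a)-tL_\mu(b),$$
with equality at $x$. Hence $x$ is the only global minimizer of $\phi_t$. Moreover $\phi_t(x)<0$ for $0<t<1$, because $a\ne b$.

Every component of $\{\phi_t<r\}$ has compact closure in $E$, and $\phi_t=r$ on its boundary. It therefore contains a local minimizer. It follows that all the sets $\{\phi_t<r\}$ are connected, and in particular $\phi_t$ has no spurious valley.

Apply strict invexity to $(a,b)$ and to $(b,a)$. Since $K$ is compact, we obtain vectors $u,u'$ and numbers $c>0$, $\delta\in(0,1/2)$ such that
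$$\phi_t(a+tu)\le-ct\quad(0\le t\le\delta),$$
$$\phi_t\big(b+(1-t)u'\big)\le-c(1-t)\quad(1-\delta\le t\le1).$$
Lemma 3.1 joins these two segments over $[\delta,1-\delta]$ by an arc on which $\phi_t<0$.

Extend the whole arc affinely beyond $[0,1]$, and convolve it with a sufficiently narrow even mollifier. This does not change it near $0$ and $1$, and it preserves the strict inequality elsewhere. We get a $C^1$ arc $\gamma$ from $a$ to $b$ in $E$, and a number $c'>0$, with
$$\phi_t(\gamma(t))\le-c'\,t(1-t)\qquad(0\le t\le1).$$

Choose $\varepsilon_0>0$ so that the closed $\varepsilon_0$-neighbourhood of this arc lies in $E$. Let $C>0$ bound $|\nabla h|$ on this neighbourhood, for all $\xi\in K$. Apply Theorem 2.1(i) at $z_2$ with $\varepsilon=\min(\varepsilon_0,c'/C)$. Then $\pi(z_2+t\eta)\in E$ and
$$\phi_t\big(\pi(z_2+t\eta)\big)\le(-c'+C\varepsilon)\,t(1-t)\le0 .$$
This is (1.1) for $F\circ\pi$.

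Conversely, suppose that (1.1) holds for $F\circ\pi$. Given $a,b\in E$, choose $z_2,z_1$ over them. The arc $\pi(z_2+t\eta)$ has a right derivative $u$ at $0$. Differentiating (1.1) at $t=0$ gives (1.2).

For $\tilde\pi$, use Theorem 2.2 in the same argument. ∎

For analytic functions the two directions meet. We use two facts about a nonempty compact real analytic set $S\subset\mathbb R^n$ of dimension $d$. It is homeomorphic to a finite simplicial complex [15], and hence is a neighbourhood retract. Also, $H_d(S;\mathbb Z/2)\ne0$ [5, 20].

THEOREM 3.3. *Let $F$ be smooth and coercive on $\mathbb R^n$. Suppose that every $h(\cdot,\xi)$ is real analytic and that every Lagrangian has a bounded, possibly empty, set of minimizers. Then the following are equivalent:*

(i) *every stationary point of every Lagrangian is a global minimizer of it;*

(ii) *$F$ is invex;*

(iii) *$F\circ\pi$ is $\Omega$-preinvex;*

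(iv) *$F\circ\tilde\pi$ is $\Omega$-preinvex.*

*Proof.* Each of (iii) and (iv) implies (ii) by Theorem 3.2, and (ii) implies (i) by integration. It remains to show that (i) implies strict invexity.

Let $\mu$ be finitely supported, and suppose that $L_\mu$ attains its minimum $m$. Its set $S$ of minimizers is a compact analytic set. We must show that $S$ is a point. Put $R=\max_{S\times K}h$ and
$$\psi(x)=\max\Big\{L_\mu(x)-m,\ \max_{\xi\in K}h(x,\xi)-R\Big\}.$$
Then $\psi\ge0$, its zero set is $S$, and its sublevel sets are compact.

Let $x\notin S$. Any convex combination of the functions active at $x$ is a Lagrangian minus a constant. It is positive at $x$ and nonpositive on $S$, so by (i) it is not stationary at $x$. By Lemma 1.1, there is a vector along which all active functions have derivative less than $-1$. By compactness, the same vector serves near $x$. A partition of unity now gives a smooth vector field on $\mathbb R^n\setminus S$ along which $\psi$ has directional derivative at most $-1$.

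Let $U$ be a neighbourhood that retracts onto $S$, and choose $\varepsilon>0$ with $\{\psi\le\varepsilon\}\subset U$. Multiply the field by a smooth nonnegative cutoff that vanishes near $S$ and equals $1$ on $\{\psi\ge\varepsilon\}$. The flow does not increase $\psi$, so it exists for all positive times. It fixes $S$, and in finite time it carries a closed ball containing $S$ into $U$.

Thus $S$ is a retract of a ball and is contractible. Its top homology is nonzero, so its dimension is $0$. Being connected, it is a point. ∎

The first example shows that strictness cannot be dropped from Theorem 3.2, nor analyticity from Theorem 3.3.

EXAMPLE 3.1. Let $\chi\ge0$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes exactly on $[-1,1]$ and grows superlinearly at both ends. Put
$$\varphi(x,y)=\exp(-1/x^2)\big(y-\sin(1/x)\big)^2+\chi(y),$$
where the first term is $0$ for $x=0$. With $\Omega=\mathbb R^2_+$, let
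$$f=\big(x+\chi(x)+\varphi,\ -x+\chi(x)+\varphi\big).$$
Then $f$ is $C^\infty$ and coercive, and all its Lagrangians have compact sublevel sets.

For each $x$, the function $\varphi(x,\cdot)$ is convex with minimum $0$. So at every point, either $\varphi=0$ and $\nabla\varphi=0$, or $\partial_y\varphi\ne0$. Given $a$ and $b$, we can therefore choose $u$ with $u_1=b_1-a_1$ and $\langle\nabla\varphi(a),u\rangle\le-\varphi(a)$. This shows that $f$ is invex.

Suppose $f\circ\rho$ were preinvex for some continuous surjection $\rho$ from a subset of a topological vector space. Then there would be an arc $\gamma$ with
$$f(\gamma(t))\le(1-t)f(0,0)+tf(1,\sin1)=(t,-t).$$
This forces $\gamma(t)=(t,\sin(1/t))$ for $t>0$, which is impossible.

The second example shows that Theorem 3.2 does not come from hidden convexity. It also shows that extra variables are needed even when the substitution may depend on the function.

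EXAMPLE 3.2. There is an analytic, coercive, strictly invex $f:\mathbb R^2\to\mathbb R^9$, with $\Omega=\mathbb R^9_+$, such that:

(a) $f\circ\rho$ is not convex for any surjection $\rho:D\to\mathbb R^2$ from a convex subset $D$ of a vector space;

(b) $f\circ\rho$ is not preinvex for any bijection $\rho:D\to\mathbb R^2$ from a subset $D$ of a vector space.

To construct it, consider the arcs $(x(t),y(t))$ with $x''=0$ and $y''=(x')^2y$. Any two points are joined over $[0,1]$ by exactly one such arc, whose midpoint is
$$m\big((x_0,y_0),(x_1,y_1)\big)=\Big(\frac{x_0+x_1}2,\ \frac{y_0+y_1}{2\cosh((x_1-x_0)/2)}\Big).$$
The functions $\pm x$ are affine along these arcs. If $Y''=Y$, then $(y-Y(x))^2$ is convex along them. The function $x^2+y^2$ has positive second derivative along the nonconstant ones.

For $a=(0,1)$, $b=(2,0)$, $c=(4,0)$, we have
$$m\big(m(a,b),m(a,c)\big)\ne m\big(a,m(b,c)\big),\tag{3.1}$$
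since the second coordinates are $0.202\ldots$ and $0.212\ldots$. Five pairs of points are averaged in (3.1). Let $Y_1,\dots,Y_5$ be the solutions of $Y''=Y$ whose graphs pass through these pairs. Let $f^0$ have the components
$$x,\quad -x,\quad (y-2\cosh x)^2,\quad (y+2\cosh x)^2,\quad (y-Y_i(x))^2\quad(1\le i\le5).$$
For $\kappa>0$, the function $f^\kappa=f^0+\kappa(x^2+y^2)e$ is analytic and coercive. It is strictly invex, because its components are strictly convex along the nonconstant arcs.

On $C=[-5,5]\times[-3/2,3/2]$, the origin is interior to the convex hull of the gradients of the first four components of $f^0$. So for small $\kappa$, each $w\in C$ is a stationary point of a Lagrangian of $f^\kappa$. Consequently $f^\kappa(w')\le f^\kappa(w)$ implies $w'=w$.

Suppose that (a) or (b) fails for $f^\kappa$ along a sequence $\kappa\to0$, with maps $\rho_\kappa$. For $z,z'\in D$ with $\rho_\kappa(z')\in C$, we then have
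$$f^\kappa\Big(\rho_\kappa\Big(\frac{z+z'}2\Big)\Big)\le\frac{f^\kappa(\rho_\kappa(z))+f^\kappa(\rho_\kappa(z'))}2.\tag{3.2}$$
In case (a) this is immediate. In case (b), inequality (1.1) at $t=1$ and injectivity force $\eta(z',z)=z'-z$, and (3.2) follows.

Suppose now that $\rho_\kappa(z)$ and $\rho_\kappa(z')$ tend to the two points of the $i$th pair. The components $\pm x$ and $(y-Y_i(x))^2$ of (3.2) show that $\rho_\kappa((z+z')/2)$ tends to the midpoint $m$ of that pair.

Choose preimages $z_a,z_b,z_c$ of $a,b,c$ for each $\kappa$. The image of $z_a/2+z_b/4+z_c/4$ then tends to both sides of (3.1), a contradiction. So $f=f^\kappa$ has the required properties for all small $\kappa$.

We next show that the number two in Theorem 3.2 is optimal.

THEOREM 3.4. *Let $n\ge1$. There is no homeomorphism $\Phi=(\rho,\tau):\mathbb R^{n+1}\to\mathbb R^n\times\mathbb R$ such that $f\circ\rho$ is $\mathbb R^{2n}_+$-preinvex for every coercive, strictly invex $C^\infty$ function $f:\mathbb R^n\to\mathbb R^{2n}$.*

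*Proof.* Suppose that $\Phi$ exists.

*Step 1: segments imitate every monotone motion along a line.* Let $\rho(z)=a\ne b'$, and let $\gamma:[0,1]\to\mathbb R^n$ run monotonically along the segment from $a$ to $b'$. We claim that the arcs $\rho(z+t\eta)$ approximate $\gamma$ uniformly.

Use affine coordinates with $a=0$ and $b'=(1,0,\dots,0)$. By approximation we may assume that $\gamma(t)=(\theta(t),0,\dots,0)$, where $\theta$ is a $C^\infty$ diffeomorphism of $\mathbb R$ fixing $0$ and $1$. Put $\psi(x)=(\theta^{-1}(x_1),x_2,\dots,x_n)$, and let $f$ have the components $\pm\psi_i+\kappa|\psi|^2$, where $\kappa>0$.

These components are strictly convex in the coordinates $\psi$, so $f$ is strictly invex. It is also coercive. Preinvexity of $f\circ\rho$ gives $\eta$ with
$$\big|\psi(\rho(z+t\eta))-(t,0,\dots,0)\big|_\infty\le\kappa\qquad(0\le t\le1).$$
Letting $\kappa\to0$ proves the claim.

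*Step 2: the fibres contain rays.* Let $b$ lie strictly between $a$ and $b'$. For large $k$, let $\gamma_k$ be a monotone motion that equals $a$ on $[0,1/4]$, equals $b$ on $[1/4+1/k,\,3/4]$, and ends at $b'$. Choose $\eta_k$ with
$$|\rho(z+t\eta_k)-\gamma_k(t)|\le1/k\qquad(0\le t\le1).\tag{3.3}$$
Comparing $t=1/4$ with $t=1/4+1/k$ shows that $|\eta_k|\to\infty$. Along a subsequence, $\eta_k/|\eta_k|\to d$. By (3.3), $\rho(z+rd)=a$ for all $r\ge0$.

On this ray $\tau$ is continuous, injective, and proper. So the ray is one of the two halves into which $z$ divides the fibre $\rho^{-1}(a)$. Since $z$ was arbitrary, every point of a fibre cuts off at least one straight half.

It follows that both ends of every fibre are straight. Indeed, if no upper half of a fibre were straight, all its lower halves would be. The fibre would then be a line, a contradiction. The same argument applies with "upper" and "lower" interchanged.

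For $j\in\mathbb N$, let $A_j$ be the set of $a$ for which both $\Phi^{-1}(\{a\}\times[j,\infty))$ and $\Phi^{-1}(\{a\}\times(-\infty,-j])$ are rays. These sets cover $\mathbb R^n$. They are closed, since collinearity passes to limits. By Baire's theorem, some $A_j$ contains an open ball $U$. The initial points $q_\pm(a)$ and unit directions $d_\pm(a)$ of the two rays are continuous on $U$.

*Step 3: a contradiction.* Fix $a\in U$ and $z$ with $\rho(z)=a$. The sets
$$Z_\pm=\{w\in U\mid d_\pm(w)=d_\pm(a)\}$$
are closed in $U$, so their boundaries are nowhere dense. Choose an open ball $U'\subset U\setminus\{a\}$ that misses both boundaries. Choose $b,b'\in U'$ with $b$ strictly between $a$ and $b'$, and take $\eta_k$ and $d$ as in Step 2.

For large $k$, the arcs $\rho(z+t\eta_k)$ stay in a fixed compact set $U_0\subset U$. The set $\Phi^{-1}(U_0\times[-j,j])$ is bounded. So outside a fixed ball about $z$, the segment $z+[0,1]\eta_k$ has $\tau>j$ throughout or $\tau<-j$ throughout. After passing to a subsequence and using symmetry, assume the former. Then $d=d_+(a)$.

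For $t\in\{1/2,3/4,1\}$, put $w_{k,t}=\rho(z+t\eta_k)$. For large $k$,
$$z+t\eta_k\in q_+(w_{k,t})+\mathbb R_+\,d_+(w_{k,t}).\tag{3.4}$$
Taking $t=1/2$ and passing to the limit of directions gives $d_+(b)=d$. Thus $b\in Z_+$, and therefore $d_+=d$ on $U'$.

Let $N$ be the orthogonal projection with kernel $\mathbb Rd$. By (3.4), $N(z+t\eta_k)$ tends to $Nq_+(b)$ for $t=1/2$ and for $t=3/4$. It tends to $Nq_+(b')$ for $t=1$. Since it is affine in $t$, we get $Nq_+(b)=Nq_+(b')$.

The upper rays over $b$ and $b'$ thus lie on one line and have the same direction. They must meet, although they belong to different fibres. ∎

## 4. LAGRANGIAN DUALITY

We now drop smoothness, coercivity, and strictness. Let $E$ be open in the separable Banach space $X$, and let $F$ be continuous in the Hausdorff metric. For a nonempty compact convex set $A\subset\mathbb R^p$, consider the *goal problem*
$$\text{minimize } r\quad\text{subject to}\quad A+re\subset F(x)+\Omega,\quad x\in E.\tag{P$_A$}$$
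Equivalently, we minimize
$$\phi_A(x)=\max_{\xi\in K}\,[h(x,\xi)-h_A(\xi)].$$
The Lagrangian dual is
$$\sup_\mu\ \inf_{x\in E}\Big[L_\mu(x)-\int_Kh_A\,d\mu\Big],\tag{D$_A$}$$
and its value never exceeds $\inf_E\phi_A$.

Preinvexity was introduced in [3] as a sufficient condition for duality. The next theorem gives a converse and identifies the additional property that preinvexity carries.

THEOREM 4.1 (Converse Theorem). *The following are equivalent:*

(i) *for every $A$, the values of* (P$_A$) *and* (D$_A$) *are equal and $\phi_A$ has no spurious valley;*

(ii) *the function $F(\pi(x,s))+\exp(-s_1)\,e$ is $\Omega$-preinvex on $\pi^{-1}(E)$;*

(iii) *there are a subset $D$ of a topological vector space, a continuous surjection $\rho:D\to E$, and a function $\omega:D\to[0,\infty)$ with infimum $0$ on each fibre of $\rho$, such that $F\circ\rho+\omega e$ is $\Omega$-preinvex.*

*Proof.* (i) $\Rightarrow$ (ii). Let $z_1,z_2\in\pi^{-1}(E)$ lie over $b,a$, and let $\omega_1,\omega_2$ be their values of $\exp(-s_1)$. Put
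$$\varepsilon=\tfrac12\min(\omega_1,\omega_2),\qquad A_t=(1-t)F(a)+tF(b),\qquad \phi_t=\phi_{A_t}.$$
Since $\inf L_\mu\le(1-t)L_\mu(a)+tL_\mu(b)$, the dual value for $A_t$ is at most $0$. By (i), $\inf_E\phi_t\le0$. Also $\phi_0(a)=0$. Lemma 3.1, applied to $\phi_t-\varepsilon$, gives an arc $\gamma$ starting at $a$ with $\phi_t(\gamma(t))<\varepsilon$.

This inequality persists under small uniform perturbations of $\gamma$. By Theorem 2.1(ii), there are $\delta>0$ and $\eta=(v,\sigma)$ such that $\pi(z_2+t\eta)$ lies in $E$, satisfies the same inequality, and equals $a$ on $[0,\delta]$. We may also require $\omega_2\exp(-\delta\sigma_1)\le\varepsilon$.

It remains to check that
$$\phi_t\big(\pi(z_2+t\eta)\big)+\omega_2\exp(-t\sigma_1)\le(1-t)\omega_2+t\omega_1.\tag{4.1}$$
For $t\ge\delta$, the left side is at most $2\varepsilon$, so (4.1) holds. On $[0,\delta]$, the left side equals $t\phi_1(a)+\omega_2\exp(-t\sigma_1)$, which is convex in $t$. As (4.1) holds at $0$ and at $\delta$, it holds between them.

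(ii) $\Rightarrow$ (iii) is clear.

(iii) $\Rightarrow$ (i). Given $a,b\in E$ and $\varepsilon>0$, choose points over them at which $\omega<\varepsilon$. Preinvexity gives an arc $\gamma$ in $E$, starting at $a$, with
$$h(\gamma(t),\cdot)\le(1-t)h(a,\cdot)+t\,h(b,\cdot)+\varepsilon.\tag{4.2}$$
Suppose $\phi_A(b)\le\phi_A(a)<r$. For small $\varepsilon$, this arc stays in $\{\phi_A<r\}$ and ends at a point where $\phi_A\le\phi_A(b)+\varepsilon$. Hence there is no spurious valley.

By (4.2), the set
$$\mathcal U=\{g\in C(K)\mid g>h(x,\cdot)\text{ on }K\text{ for some }x\in E\}$$
is convex. It is also open. If $r=\inf_E\phi_A$ is finite, then $h_A+r\notin\mathcal U$, and we may separate this point from $\mathcal U$.

The separating measure $\mu$ is nonnegative, because $\mathcal U$ is stable under adding nonnegative functions. After normalization, $L_\mu(x)-\int h_A\,d\mu\ge r$ for every $x$, so the two values agree. If $r=-\infty$, they agree by weak duality. ∎

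The term added in (ii) leaves the infimum of every Lagrangian and every goal problem unchanged, although it prevents attainment. Example 3.1 shows that it cannot be omitted. Indeed, the function $f$ there satisfies (i). To see this, let $x$ be a local minimizer of $\phi_A$. As in the proof of Theorem 3.2, $x$ minimizes a Lagrangian whose measure is carried by the active $\xi$. Hence $x$ is a global minimizer of $\phi_A$ and there is no gap. By coercivity, every component of a strict sublevel set contains such a point.

We turn to fractional programs. Take $\Omega=\mathbb R^p_+$, for which componentwise division by a positive vector preserves the order. Products, quotients, and functions of vectors are understood componentwise.

In [3], a ratio $F/G$ is minimized over an invex set under a constraint given by $H$, with $F$, $-G$, and $H$ preinvex for a common kernel. By Theorem 3.2, this hypothesis holds after the substitution $\pi$ whenever the product $F\times(-G)\times H$ is smooth, coercive, and strictly invex for the product cone. The following result describes all continuous vector problems that can be put in this fractional form to within an arbitrary error. Their efficient frontiers need not be convex.

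THEOREM 4.2. *Let $r:E\to\operatorname{int}\mathbb R^p_+$ be continuous. The following are equivalent:*

(i) *for every $c\in\mathbb R^p$, the function $\max_i(r_i-c_i)$ has no spurious valley;*

(ii) *for every $\varepsilon>0$, there are an invex set $E_0\subset X\times\mathbb R^{p+2}$, a continuous surjection $\rho:E_0\to E$, and functions $f,g:E_0\to\operatorname{int}\mathbb R^p_+$ with these properties: $f$ and $-g$ are preinvex for a common kernel, $r\circ\rho\le f/g$ on $E_0$, and every fibre of $\rho$ contains a point where $f/g\le r\circ\rho+\varepsilon e$.*

*Proof.* Assume (i). Put $N=\log(2p)/\varepsilon$, let $Q$ be the convex hull of $\{\exp(Nr(x))\mid x\in E\}$, and put $c(y)=\log(2py)/N$ for $y\in Q$.

If $y=\sum_j\lambda_j\exp(Nr(x_j))$ is a convex combination, then
$$\sum_j\lambda_j\sum_{i=1}^p\frac{\exp(Nr_i(x_j))}{y_i}=p .$$
So some $j$ satisfies $\exp(Nr(x_j))\le py$. Hence
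$$\inf_{x\in E}\max_i\big(r_i(x)-c_i(y)\big)<0\qquad(y\in Q).\tag{4.3}$$

Define
$$E_0=\{(z,y)\in\pi^{-1}(E)\times Q\mid r_i(\pi(z))<c_i(y)\text{ for all }i\},$$
$$\rho(z,y)=\pi(z),\qquad f(z,y)=y\,c(y),\qquad g(z,y)=y .$$
Then $f/g=c(y)\ge r\circ\rho$. The choice $y=\exp(Nr(\pi(z)))$ gives a point of $E_0$ at which $f/g=r\circ\rho+\varepsilon e$.

Let $(z_1,y_1),(z_2,y_2)\in E_0$, and put $y(t)=(1-t)y_2+ty_1$. By (i) and (4.3), Lemma 3.1 applies to $\phi_t=\max_i(r_i-c_i(y(t)))$, with starting point $\pi(z_2)$. Theorem 2.1(ii) then gives $\eta$ such that $(z_2+t\eta,y(t))\in E_0$ for $0\le t\le1$.

The function $f$ depends only on $y$ and is convex in $y$, while $g$ is linear. So $f$ and $-g$ are preinvex for the kernel $(\eta,y_1-y_2)$.

Conversely, assume (ii), and put $\phi=\max_i(r_i-c_i)$. Let $\phi(b)\le\phi(a)$. Choose points over $a$ and $b$ at which $f/g\le r\circ\rho+\varepsilon e$, and follow the segment given by preinvexity from the first of them.

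Along this segment, $f_i/g_i$ is at most the larger of its values at the two chosen points. At the end of the segment, it is at most its value at the second point. The image of the segment under $\rho$ is therefore an arc from $a$ that stays in $\{\phi\le\phi(a)+\varepsilon\}$ and ends in $\{\phi\le\phi(b)+\varepsilon\}$. Since $\varepsilon$ is arbitrary, (i) follows. ∎

No continuity or bound is asserted for the kernels constructed in this paper. Theorem 3.4 concerns a change of variables that serves all functions at once. Whether one extra variable suffices when the change of variables may depend on $F$ is left open.
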